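# From Prescribing the Efficient Population Sizes to Lower Bounds for Restart Mechanisms of the Compact Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-less versions of the compact genetic algorithm (cGA), such as the smart-restart mechanism of Zheng and Doerr, try a geometric sequence of population sizes. Their guarantees assume that a long range of population sizes is efficient. We show how badly this assumption can fail for the standard cGA with margins.

For every non-empty set $S$ of positive integers up to $n^{1/50}$, we construct a function on $n$ bits with the following behavior, which holds with overwhelming probability. The cGA finds an optimum in $O(n\log n)$ evaluations if its population size is in $S$, and needs more than $\exp(n^{1/400})$ evaluations for every other integer population size. Hence every restart scheme that has to find the right size among $1,\dots,K$, where $K\le n^{1/50}$, loses a factor of $(1-o(1))(K+1)/2$ in the worst case. This is tight on our functions.

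The effect does not need strong genetic drift. Between $n^{1/5}$ and $\exp(n^{1/400}/2)$, we prescribe the efficient population sizes up to a relative error of $O(n^{-1/400})$, and the successful runs keep all frequencies at $1/2\pm o(1)$. For every update factor of at least $1+4n^{-1/400}$ and every budget factor, the smart-restart cGA therefore needs stretched-exponential time on a function that a fixed population size solves in $O(n^{1.1}\log n)$ evaluations. Our functions are artificial and have many optima.

## 1 Introduction

The compact genetic algorithm (cGA) [8] is an estimation-of-distribution algorithm with a single parameter, the hypothetical population size $\mu$. It keeps one sampling frequency per bit, draws two search points per iteration, and shifts the frequencies by $1/\mu$ towards the better one. A large $\mu$ makes this process slow. A small $\mu$ causes *genetic drift*: random fluctuations carry the frequency of a neutral bit to a boundary in $\Theta(\mu^2)$ iterations [4].

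Several mechanisms search for a good $\mu$ automatically. Harik and Lobo [7] and Auger and Hansen [1] double the population size of other algorithms whenever a run has converged or stagnates. Doerr [2] runs the cGA with all powers of two in parallel. The *smart-restart* mechanism of Zheng and Doerr [21] aborts a run after $b\mu^2$ evaluations, when genetic drift becomes likely, and multiplies $\mu$ by an update factor $U$.

The guarantees in [2, 21] rest on *Assumption (L)*: for some $\tilde\mu$ and $T$, every population size $\mu\ge\tilde\mu$ succeeds within $\mu T$ evaluations with good probability. The variant (L′) in [21] asks this only on an interval $[\tilde\mu,\mu^+]$. Under (L), the parallel runs need $O(\tilde\mu T\log(\tilde\mu T))$ evaluations. The smart restarts need $O(\max\{b\tilde\mu^2,T^2/b,\tilde\mu T\})$. Schönenberger and Beyer [16] optimize the update factor under a similar threshold assumption.

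It is natural to hope that some weak form of this assumption always holds, at least when genetic drift is weak. Changing $\mu$ by a constant factor then seems to change only the speed of the algorithm. If this were so, doubling $\mu$ would always come reasonably close to the best fixed population size.

The known irregularities of the cGA do not rule this out. Lengler, Sudholt, and Witt [13] showed that on OneMax, medium population sizes can be polynomially slower than large ones, and they observed a bimodal runtime curve. Florescu, Kaufmann, Lengler, and Schaller [5] proved, with slightly modified margins, that on Dynamic BinVal a polylogarithmic $\mu$ gives a quasi-linear runtime, whereas avoiding genetic drift costs quadratic time.

Sharper effects are known for other algorithms. Storch [17] gave functions on which a mutation-based algorithm becomes inefficient when its population shrinks by one. Witt [20] and Lengler and Zou [14] proved further exponential or superpolynomial gaps between population sizes. Jansen and Wegener [10] used a path and a trap to single out a range of mutation rates. We know of no earlier result that prescribes the set of efficient population sizes of the cGA.

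**Our contribution:** We show that this set can be prescribed in two ranges. Let $r=n^{1/400}$. The runtime bounds in the first two items hold with overwhelming probability.

- For every non-empty $S\subseteq\{1,\dots,\lfloor n^{1/50}\rfloor\}$, there is a function on which the runtime is $(1+o(1))\frac1{20}n\ln n$ for $\mu\in S$ and more than $e^r$ for all other integers $\mu$ (Theorem 7). For example, $S$ can consist of the single value $3$, or of the primes in this range.
- For every non-empty set $S$ of integers in $[n^{1/5},e^{r/2}]$, there is a function on which the runtime is $O(\mu n^{1/10}\log\mu)$ if $\mu$ is within a factor of $e^{1/(3r)}$ of $S$. It is more than $e^r$ if $\mu$ is at least a factor of $e^{1/r}$ away from $S$ (Theorem 9). The successful runs stay within the cautious budget $\mu^2/\ln n$ recommended in [21].
- Consequently, no budget factor and no update factor $U\ge1+4/r$ protects the smart-restart cGA from a stretched-exponential loss (Theorem 10). Every restart scheme, adaptive or not, loses a factor linear in the number of candidate population sizes in the first range. In the second range it loses a factor of $\Omega(r)$, even if it knows a good size up to a factor of two (Theorem 11).

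Both constructions let the fitness function measure $\mu$, and both build on classical effects. The first compares the rates of beneficial and neutral substitutions, whose ratio is given by Kimura's fixation probability [12]. Its analysis is in the spirit of the strong-selection weak-mutation model [15]. The second uses that the time to leave an unstable equilibrium is logarithmic in the inverse noise level [11]. It obtains the equilibrium from EqualBlocksOneMax [3]. We made no attempt to optimize the exponents.

Section 2 fixes the algorithms and the notation, and Section 3 defines the functions. Section 4 contains the analyses, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Algorithms

We write bit values as $-1$ (zero) and $1$ (one). We describe the model of the cGA by the expected bit values $y_i=2p_i-1$, which we also call frequencies.

The cGA with integer population size $\mu\ge1$ starts at time $0$ with $y=0$. In iteration $t$, it draws independent samples $X^1,X^2$ from the product distribution of time $t-1$. The fitter sample is the *winner* $X^+$ and the other is the *loser* $X^-$, with ties won by $X^1$. The algorithm adds $(X^+-X^-)/\mu$ to $y$ and *caps* each entry to the interval between the *margins* $\pm(1-2/n)$. This is Algorithm 1 of [21]. The *runtime* is the number of evaluations until a first optimum is sampled.

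A *restart scheme* is any procedure that starts, pauses, resumes, and aborts independent runs of the cGA, each with a fixed population size. It may be randomized and may use everything it has observed, but it evaluates only the samples of its runs. The smart-restart cGA is the scheme whose $\ell$-th run has population size $\mu_\ell=2U^{\ell-1}$, rounded to an integer, and a budget of $b\mu_\ell^2$ evaluations.

### 2.2 Notation and Tools

Throughout, $n$ is sufficiently large and
$$r=n^{1/400},\qquad m=\lceil r^{80}\rceil,\qquad \mu_0=r^{33},\qquad \varepsilon=r^{-39},\qquad \tau=\lceil r^2\mu\min\{\mu,m\}\rceil .$$
All asymptotic estimates are uniform in $\mu$ and $S$. We regard only the first $e^r$ iterations of a run.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(r^{3/2}))$. An intersection of $e^{O(r)}$ such events again holds w.o.p. We use this without further mention for union bounds over positions, times, and pairs of times.

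We need two standard facts.

- The average of $k$ independent variables in $[-1,1]$ deviates from its mean by at least $z$ with probability at most $2e^{-kz^2/2}$. The same holds for sampling without replacement (Hoeffding [9]).
- If $\Pr[|Z|\ge z]\le4e^{-z^2/v}$ for all $z\ge0$, then $E[e^{\lambda(Z-E[Z])}]\le e^{C\lambda^2v}$ for all real $\lambda$, with an absolute constant $C$ [19, Proposition 2.5.2 and Lemma 2.6.8].

The samples differ at position $i$ with probability $(1-y_i^2)/2$. The *bias* $\kappa_i$ is the expectation of $X^+_i$ given the current model and given that they differ. Before capping, $y_i$ thus changes by $\pm2/\mu$ with probability $(1-y_i^2)(1\pm\kappa_i)/4$. The uncapped changes satisfy
$$E[\Delta y_i]=\frac{\kappa_i(1-y_i^2)}{\mu},\qquad E[(\Delta y_i)^2]=\frac{2(1-y_i^2)}{\mu^2},\qquad E[\Delta y_i\Delta y_j]=0\quad(i\ne j).\tag{1}$$
The last identity holds because the product does not depend on which sample wins.

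## 3 The Two Function Classes

Each function equals a *guide* $g\in\{g_1,g_2\}$ outside its set of optima, and only this set depends on $S$. Until an optimum is sampled, a run on the function coincides with a run on the guide. We therefore analyze runs on the guides. A guide depends on $d=O(m\log n)$ *relevant* positions and ignores the others.

### 3.1 Functions for Small Population Sizes

We take two blocks of $m$ positions, the *clock* and the *meter*. Let $A(x)$ and $B(x)$ be the fractions of zeros in the clock and in the meter. With $\zeta=r^{-20}$, let
$$g_1(x)=\begin{cases}-A(x)-B(x),&\text{if }A(x)>2\zeta,\\ -A(x),&\text{otherwise.}\end{cases}$$
Let $c(\nu)=\frac12(1-2^{-1/\nu})$. We define $f_{1,S}(x)=1$ if
$$|A(x)-\zeta|\le r^{-38}\quad\text{and}\quad|B(x)-c(\nu)|\le r^{-17}\text{ for some }\nu\in S,$$
and $f_{1,S}(x)=g_1(x)$ otherwise.

The cGA first treats both blocks as OneMax. When $A$ reaches $2\zeta$, the meter consists almost only of ones and becomes neutral. While $A$ halves once more, at a speed independent of $\mu$, the meter decays at a rate proportional to $1/\mu$. It shows the value $c(\mu)$ when the clock passes $\zeta$.

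### 3.2 Functions for Large Population Sizes

We take $m$ *pairs* of positions and $m$ *groups* of $h=\lceil5\log_2r\rceil+1$ positions, all disjoint. Pairs and groups are called *units*. A pair is *satisfied* if its bits are equal, and a group is satisfied if all its bits are one. The guide $g_2(x)$ is the number of satisfied units.

Let $Q(x)$ be the average of $x_ix_{i'}$ over the pairs $\{i,i'\}$. Let $L(x)$ be the average of $x_i$ over the positions in the groups. We put
$$\gamma=2^{1-h}\in(r^{-5}/2,r^{-5}],\qquad\beta=\frac2{\sqrt{\pi m}},\qquad q=r^{-26},\qquad\theta(\nu)=\tfrac12\operatorname{arcosh}(1+q\beta\nu).$$
We define $f_{2,S}(x)=2m+1$ if
$$|Q(x)-q|\le r^{-29}\quad\text{and}\quad|L(x)-\gamma\theta(\nu)|\le\frac{\gamma}{5r}\text{ for some }\nu\in S,$$
and $f_{2,S}(x)=g_2(x)$ otherwise.

Here the pairs start in an unstable equilibrium, and selection amplifies their fluctuations exponentially. The groups improve slowly and record how long $Q$ needs to reach $q$.

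For $F\in\{A,B,Q,L\}$, let $F_t$ be the expectation of $F$ under the model of time $t$.

## 4 Theoretical Analyses

### 4.1 General Estimates

We first determine the biases. The computation refines the distinction between biased steps and random-walk steps in [18]. Let $\rho_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}$. This sequence is non-increasing, with $\rho_k\ge1/(2\sqrt{k+1})$ and $\rho_k=\sqrt{2/(\pi k)}\,(1+O(1/k))$. If $\Sigma$ is a sum of $k$ independent fair signs, then $E[\operatorname{sgn}(1+\Sigma)]=\rho_k$.

**Lemma 1.** *In every state, the following holds.*

1. *On $g_1$, meter positions have $\kappa_i\ge0$ and clock positions have $\kappa_i\ge1/(3\sqrt m)$.*
2. *On $g_2$, let $N_j$ be the number of units other than $j$ that are satisfied in exactly one sample, and let $\beta_j=E[\rho_{N_j}]\in[1/(3\sqrt m),1]$. If unit $j$ is the pair $\{i,i'\}$, then $\kappa_i=\beta_jy_{i'}$. If it is a group $G\ni i$, then $\kappa_i=\beta_j\prod_{k\in G\setminus\{i\}}\frac{1+y_k}2$.*
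3. *Irrelevant positions have bias $0$.*

*Proof.* Let $\xi=\operatorname{sgn}(g(X^1)-g(X^2))$. By exchanging the samples, we see that ties contribute nothing to $E[X_i^+-X_i^-]$. So this expectation equals $E[\xi(X_i^1-X_i^2)]$, which gives (3).

For (1), we condition on the set of differing positions and on the common bits. The differing bits $X_i^1$ are independent fair signs. Since $\xi$ is non-decreasing in each of them, all biases are non-negative.

Let $D_A$ and $D_B$ be the sums of these signs in the two blocks. If both samples have $A>2\zeta$, then $\xi=\operatorname{sgn}(D_A+D_B)$. Otherwise $\xi=\operatorname{sgn}(D_A)$. In both cases, $\xi D_A\ge\operatorname{sgn}(D_A+D_B)D_A$. By symmetry among the differing clock positions, each of them has $E[\xi X_i^1]\ge\rho_{2m-1}\ge1/(3\sqrt m)$.

For (2), let $I^1,I^2$ indicate whether unit $j$ is satisfied in the two samples. Given the bits of this unit, $\xi$ has expectation $\beta_j(I^1-I^2)$. Hence $\kappa_i(1-y_i^2)=2\beta_j\operatorname{Cov}(I^1,X_i^1)$, and evaluating the covariance gives both formulas. ∎

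Selection makes the frequencies dependent. The next lemma shows that concentration survives this.

**Lemma 2.** *The following holds w.o.p., where $F$ is any of the two statistics belonging to the guide.*

1. *Both samples $X$ of each iteration $t+1$ satisfy $|F(X)-F_t|\le\varepsilon$.*
2. *Fix $t$ and $k$ disjoint sets of positions. For $s\le t$, let $\Delta_s$ be the average of $k$ terms. The $j$-th term is a function, determined before iteration $s$, of the winner and loser of this iteration restricted to the $j$-th set. If all these terms are bounded in absolute value by a deterministic $c_s$, then*
$$\Big|\sum_{s\le t}\big(\Delta_s-E[\Delta_s\mid\text{past}]\big)\Big|\le r\Big(\frac1k\sum_{s\le t}c_s^2\Big)^{1/2}.$$
3. *If $\mu\le\mu_0$, then $F_t=F_0+O(r^{-6})$ for all $t\le\tau$.*

*Proof.* Part (1) is Hoeffding's inequality.

Given the past, each value of $(X^+,X^-)$ is at most twice as likely as it is for two independent samples. By Hoeffding's inequality, there is thus a number $e_s$, determined by the past, with
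$$\Pr[|\Delta_s-e_s|\ge z\mid\text{past}]\le4e^{-kz^2/(2c_s^2)}.$$
The centered variable therefore has conditional moment generating function at most $\exp(O(\lambda^2c_s^2/k))$. Multiplying these bounds and applying Markov's inequality proves (2), with failure probability $e^{-\Omega(r^2)}$.

For (3), we compare with the process in which winner and loser are independent samples. In that process, every sample is uniformly distributed by symmetry. Any event concerning the winners and losers of the first $\tau+1$ iterations is at most $2^{\tau+1}$ times as likely in the true process. Since $\tau\le r^{68}+1$, a given winner has $|F(X^+)-F_0|\ge2r^{-6}$ with probability at most $2^{\tau+2}e^{-2r^{68}}$. Now use (1). ∎

Part (2) also covers stopped processes, since we may set all terms to zero after a stopping time.

**Marks.** To handle the margins, we generate the randomness in a particular way. Each triple $(i,t,\ell)$ of a relevant position, an iteration, and a sample index is *marked* independently with probability $1/n$. If $y_i$ is at a margin before iteration $t$, then $X_i^\ell$ takes its unlikely value exactly if the triple is marked. Otherwise the mark is ignored.

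Each mark carries an independent sequence of fair signs. Suppose that $y_i$ leaves a margin because of this mark. Until $y_i$ is at a margin again, we read the next sign whenever the samples differ at $i$. The sign $+1$ means that $X_i^1$ is the bit pointing away from the margin that was left. This construction does not change the law of the run.

A mark is *lucky* if $\ell=1$ and the walk that starts at $1$ and follows its signs reaches $\mu$ before $0$. By the gambler's ruin formula, a position receives a lucky mark with probability $1/(n\mu)$ per iteration.

In the iterations $(s,t]$, a position remains unmarked with probability $e^{-2(t-s)/n}+O(1/n)$. It receives an odd number of lucky marks with probability
$$\tfrac12\big(1-e^{-2(t-s)/(n\mu)}\big)+O(1/n).\tag{2}$$
Such events are independent over positions and independent of the run up to time $s$. We shall count them over sets of positions or pairs determined at time $s$. By Hoeffding's inequality, w.o.p. for all $s$ and $t$, these counts divided by the block size are within $O(\varepsilon)$ of their expectations.

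A capping changes a frequency by at most $2/\mu$ and leaves it at a margin. Hence in any time interval,
$$\text{the number of cappings at a position is at most one plus its number of marks.}\tag{3}$$

The next two lemmas treat $\mu\le m$. They show that after $\tau$ iterations, the cGA behaves like a local search.

**Lemma 3.** *Let $\mu\le m$. Then w.o.p., each relevant frequency is at a margin at some time in each interval $[t,t+\tau]$.*

*Proof.* Let $\delta=2/\mu$ and $\phi(y)=\sum_{k=1}^\mu y^{2k}/k^2$. For $|y|\le1+\delta$, we have $|\phi'(y)|\le\Lambda:=2e^4\sum_{k\le\mu}1/k=O(\log n)$.

The function $\psi(y)=(\phi(y+\delta)-\phi(y-\delta))/(2\delta)$ is an odd polynomial with non-negative coefficients, and $\psi(1)\le\Lambda$. So $|\psi(y)|\le\Lambda|y|$ on $[-1,1]$. The binomial theorem gives
$$\phi(y+\delta)+\phi(y-\delta)-2\phi(y)\ge\delta^2\phi''(y)\ge2\delta^2\sum_{k=0}^{\mu-1}y^{2k}.$$
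Without capping, the expected change of $\phi(y_i)$ is thus at least
$$\frac2{\mu^2}(1-y_i^{2\mu})+\frac{\kappa_i(1-y_i^2)\psi(y_i)}\mu.\tag{4}$$
All frequencies lie in $\{0,\pm(1-2/n)\}+\delta\mathbb Z$. So a frequency that is not at a margin has $|y_i|\le1-1/\mu$, and then the first term of (4) is at least $1/\mu^2$.

We add a term that compensates for the second term of (4). If $i$ is not in a pair, then $\kappa_i\ge0$, and we use $\Phi=\phi(y_i)+\Lambda y_i$. The terms containing the bias sum to $\kappa_i(1-y_i^2)(\psi(y_i)+\Lambda)/\mu\ge0$.

If $i$ is in a pair $j$ with frequencies $y$ and $z$, where $|y|\ge|z|$, we use $\Phi=\phi(y)+\phi(z)+2\Lambda yz$. By (1), the terms containing a bias sum to $\beta_j/\mu$ times
$$(1-y^2)z\big(\psi(y)+2\Lambda z\big)+(1-z^2)y\big(\psi(z)+2\Lambda y\big)\ \ge\ -2\Lambda(1-z^2)y^2+2\Lambda(1-z^2)y^2=0.$$

In both cases, the uncapped drift of $\Phi$ is non-negative, and it is at least $1/\mu^2$ while $y_i$ is not at a margin. The range and the Lipschitz constant of $\Phi$ are $O(\Lambda)$. By (3), cappings change $\Phi$ by $O(\Lambda)$ in expectation during any $n$ iterations.

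From any reachable state, $y_i$ therefore spends an expected number of $O(\Lambda\mu^2)$ of the next $n$ iterations away from the margins. By Markov's inequality, it visits a margin within $O(\Lambda\mu^2)$ iterations with probability at least $1/2$. An interval of length $\tau$ contains $\Omega(r^2/\log n)$ such phases. ∎

A mark in iteration $t$ is *lone* if there is no other mark in the iterations $[t-\tau,t+\tau]$. A position is *regular* for $(s,t]$ if it has only lone marks in $(s,t]$ and no marks in $(s-\tau,s]\cup(t-\tau,t]$.

**Lemma 4.** *Let $\mu\le m$. Then w.o.p. the following holds.*

1. *If position $i$ has a lone mark in iteration $t>\tau$, then all relevant frequencies are at margins at time $t-1$. Let $v$ be the point given by their signs, and let $v'$ be $v$ with bit $i$ flipped. At time $t+\tau$, the frequency $y_i$ is at a margin. It is the opposite margin if and only if $g(v')>g(v)$, or $g(v')=g(v)$ and the mark is lucky.*
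2. *If $\tau\le s\le t\le s+nr^2$, then all but $3r^2$ relevant positions are regular for $(s,t]$. Their frequencies are at margins at times $s$ and $t$, and in between they change only as described in (1).*
3. *For all $t\ge\tau$, we have on $g_1$ and on $g_2$, respectively,*
$$A_t=A_\tau e^{-2(t-\tau)/n}+O(\varepsilon),\qquad 1-Q_t=(1-Q_\tau)e^{-4(t-\tau)/n}+O(\varepsilon).$$

*Proof.* By Lemma 3, a frequency without a mark in the last $\tau$ iterations is at a margin. In the situation of (1), the iterations $t,\dots,t+\tau$ therefore sample only $v$ and $v'$ on the relevant positions, and $y_i$ reaches a margin during this time.

If $g(v')\ne g(v)$, all its moves are towards the better point. If $g(v')=g(v)$, then $X^1$ always wins. So $y_i$ leaves its margin only if $\ell=1$, and it then follows the signs of the mark. Since $\mu<n/2$, the opposite margin is exactly $\mu$ steps away. This proves (1).

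For (2), an interval of length $\tau$ contains $2d\tau/n=o(1)$ marks in expectation, and hence at most $r^2$ marks w.o.p.

Suppose next that $(s,t]$ contains $r^2$ marks that are not lone. Then $(s-\tau,t+\tau]$ contains at least $r^2/3$ disjoint pairs of marks at distance at most $\tau$. The expected number of close pairs is
$$\lambda=O(d^2r^2\tau/n)=O(r^{-76}\log^2n).$$
By independence, $k$ disjoint close pairs exist with probability at most $\lambda^k/k!$. This proves (2).

For (3), let first $t\le\tau+nr^2$. A regular clock position ends at the lower margin exactly if it starts there and remains unmarked. A pair of regular positions ends unsatisfied exactly if it starts unsatisfied and remains unmarked. Counting marks gives the two formulas. For later $t$, the same argument on the last $\lfloor nr^2\rfloor$ iterations shows that $A_t$ and $1-Q_t$ are $O(\varepsilon)$. ∎

For $\mu>\mu_0$, the statistics follow their drift during the first $\tau$ iterations.

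**Lemma 5.** *Let $\mu>\mu_0$. Then w.o.p., for all $t\le\tau$, the difference $F_t-F_0$ equals the sum of the expected uncapped changes of $F$ in the first $t$ iterations, up to an error of $O(r^{-33})$. In particular, for $s\le t\le\tau$,*
$$B_t\le B_s+O(r^{-33})\quad\text{on }g_1,\qquad Q_t\ge Q_s-O(r^{-33})\quad\text{on }g_2.$$

*Proof.* The uncapped change of $F$ is an average of at least $m$ terms of size $O(1/\mu)$. By Lemma 2(2), the accumulated deviation from the drift is $O(r\sqrt{\tau/m}/\mu)=O(r^{-38})$.

By a Chernoff bound, the first $\tau$ iterations contain $O(d\tau/n+r^2)$ marks w.o.p. By (3), cappings then contribute $O(1/\mu+d\tau/(mn\mu))=O(r^{-33})$.

The drift of $B$ is non-positive by Lemma 1. By (1) and Lemma 1, the drift of the product $y_iy_{i'}$ of pair $j$ is
$$\frac{\beta_j}\mu\big(y_{i'}^2(1-y_i^2)+y_i^2(1-y_{i'}^2)\big)\ge0.\tag{5}$$
This gives the two inequalities. ∎

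For $\mu>m$, the run has permanently left the region of the optima after $\tau$ iterations.

**Lemma 6.** *Let $\mu>m$. Let $I$ be the set of clock positions of $g_1$, or the set of group positions of $g_2$. Then w.o.p., $y_i\ge1-r^{-21}$ for all $i\in I$ and all times $t\ge\tau$.*

*Proof.* Let $\kappa=r^{-51}$, $\delta=r^{-21}$, and $\lambda=\kappa\mu/2$. Let $\sigma$ be the first time at which some $i\in I$ has $y_i<-1/2$. Before time $\sigma$, all positions in $I$ have bias at least $\gamma^2/(3\sqrt m)\ge\kappa$ by Lemma 1.

Fix $i\in I$ and let $Y=e^{\lambda(1-y_i)}$. If $-1/2\le y_i\le1-\delta/2$, no capping occurs, and $Y$ is multiplied in expectation by
$$1+\tfrac{1-y_i^2}2(\cosh\kappa-1-\kappa_i\sinh\kappa)\le1-\alpha,\qquad\text{where }\alpha=\delta\kappa^2/24.$$
If $y_i>1-\delta/2$, the next value of $Y$ is at most $2e^{\lambda\delta/2}$. By induction,
$$E[Y_t\mathbf 1_{t\le\sigma}]\le e^{\lambda-\alpha t}+2e^{\lambda\delta/2}/\alpha.$$
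We have $\lambda\delta\ge r^8/2$, $1/\alpha=r^{O(1)}$, and $\alpha\tau\ge\lambda$. Markov's inequality with threshold $e^{3\lambda/2}$ shows that w.o.p. $\sigma>e^r$. With threshold $e^{\lambda\delta}$, it gives the claim. ∎

### 4.2 Specific Runtime Results

#### 4.2.1 Small Population Sizes

**Theorem 7.** *Let $S$ be a non-empty set of positive integers that are at most $n^{1/50}$. Consider the cGA with any integer population size $\mu\ge1$ on $f_{1,S}$. Then w.o.p., the runtime is $(1+o(1))\frac1{20}n\ln n$ if $\mu\in S$, and it is larger than $e^r$ if $\mu\notin S$.*

*Proof.* Call a time $t$ *critical* if $|A_t-\zeta|\le2r^{-38}$. By Lemma 2(1), iteration $t+1$ can sample an optimum only if $t$ is critical. Since $n^{1/50}=r^8$, every $\nu\in S$ satisfies
$$c(\nu)=\Omega(r^{-8}),\qquad|c(\mu)-c(\nu)|=\Omega(r^{-16})\text{ for all integers }\mu\ne\nu.\tag{6}$$

*Case $\mu\le\mu_0$.* By Lemma 2(3), both $A_t$ and $B_t$ are $\frac12+o(1)$ up to time $\tau$. From then on, $A_t$ is given by Lemma 4(3). Let
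$$t_1=\tau+\Big\lceil\frac n2\ln\frac{A_\tau}{2\zeta}\Big\rceil,\qquad t^\pm=t_1\pm\lceil nr^{-18}\rceil.$$
Since $\zeta r^{-18}=r\varepsilon$, the point $v$ in Lemma 4(1) has $A(v)>2\zeta$ for all lone marks in $(\tau,t^-]$. It has $A(v)<2\zeta$ for all lone marks after $t^+$. Also, every critical time satisfies
$$t=t_1+\tfrac n2\ln2+O(nr^{-18}).\tag{7}$$

Up to time $t^-$, regular meter positions obey the same rule as clock positions. Thus $B_{t^-}=B_\tau e^{-2(t^--\tau)/n}+O(\varepsilon)=O(\zeta)$. In $(t^-,t^+]$, only a fraction of $O(r^{-18})$ of the meter positions is marked. Hence $B_{t^+}=O(r^{-18})$.

After time $t^+$, a regular meter position changes its margin exactly at its lucky marks. By (2) and (7), every critical time $t$ satisfies
$$B_t=\tfrac12\big(1-e^{-2(t-t^+)/(n\mu)}\big)+O(r^{-18})=c(\mu)+O(r^{-18}).$$
If $\mu\notin S$, then by (6) no optimum is sampled.

Let $\mu\in S$. By Lemma 4(3), there is a time $t$ with $A_t=\zeta+O(\varepsilon)$, and the samples of iteration $t+1$ are optimal. By (7), all critical times satisfy $2t=n\ln(1/\zeta)+O(n)=\frac1{20}n\ln n+O(n)$.

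*Case $\mu>\mu_0$.* Here $\mu\notin S$. By (6), it suffices to show that $B_t=O(\zeta)$ at all critical times.

Let $\sigma$ be the first time at which one of the next two samples has $A\le2\zeta$. Every critical time is at least $\sigma$. Up to and including these two samples, the run coincides with a run on OneMax over the $2m$ relevant positions. In such a run, the law of each sample is invariant under permutations of these positions.

By Hoeffding's inequality for sampling without replacement, w.o.p. all samples of the OneMax run have $|A(X)-B(X)|=O(\varepsilon)$. Hence $B_\sigma=O(\zeta)$. By Lemma 5, $B_t=O(\zeta)$ whenever $\sigma\le t\le\tau$.

If $\mu>m$, no time $t\ge\tau$ is critical by Lemma 6, and we are done.

If $\mu\le m$, all critical times are at most $\tau+nr^2$ by Lemma 4(3). Let $t>\tau$ be critical and let $s=\max\{\sigma,\tau\}$, so that $B_s=O(\zeta)$. Since $g_1$ is non-decreasing in every bit, a position that is regular for $(s,t]$ can move to the lower margin only by a lucky mark. The fraction of meter positions with a lucky mark in $(\tau,\tau+nr^2]$ is at most $r^2/\mu+O(\varepsilon)=O(r^{-31})$. Hence $B_t=O(\zeta)$. ∎

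The successful runs in Theorem 7 are deep in the regime of genetic drift, which the smart-restart mechanism is designed to avoid. Our second construction works in the regime that this mechanism aims for.

#### 4.2.2 Large Population Sizes

Let $\theta_t=\beta t/\mu$ and $\bar Q_t=(\cosh2\theta_t-1)/(\beta\mu)$. The *initial phase* consists of all times $t\le e^r$ with $\bar Q_t\le3q$.

**Lemma 8.** *Let $\mu>\mu_0$ and consider $g_2$. The initial phase ends by time $\tau$, and in it $\bar Q_t$ grows by $O(r^{-33})$ per iteration. W.o.p., throughout this phase, all $n$ frequencies satisfy $|y_i|\le r^{-3}$, and*
$$Q_t=\bar Q_t+O(r^{-30}),\qquad L_t=\gamma\big(\theta_t+O(r^{-2}\log r)\big).$$

*Proof.* Let $t$ be in the initial phase. Then $\theta_t\le r$. This follows from $\bar Q_t\le3q$ if $\mu\le e^r$, and from $t\le e^r$ otherwise.

With $z=\cosh2\theta_t-1$, we have $e^{2\theta_t}-1\le2z+\sqrt{2z}$. Since $\beta\mu\ge r^{-7}$,
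$$u_t:=\frac{e^{2\theta_t}-1}{\beta\mu}\le6q+\sqrt{\frac{6q}{\beta\mu}}=O(r^{-9.5}).\tag{8}$$
In particular, $t/\mu^2=\theta_t/(\beta\mu)\le u_t\le1$. Together with $t\le r\mu/\beta$, this gives $t\le\tau$. One iteration changes $\bar Q_t$ by $O(e^{2\theta_t}/\mu^2)=O(r^{-33})$.

We stop the process at the first time $\sigma$ at which some $|y_i|$ exceeds $r^{-3}$. No capping occurs until then.

Before time $\sigma$, a pair is satisfied in exactly one sample with probability $\frac12(1-y_i^2y_{i'}^2)$, and a group with probability $O(\gamma)$. So $N_j$ is a sum of independent indicators with mean $\frac m2(1+O(r^{-5}))$. Hoeffding's inequality and the asymptotics of $\rho_k$ give
$$\beta_j=\beta(1+O(r^{-5}))\quad\text{for all units }j.\tag{9}$$

*The pairs.* Fix a sign $\pm$. For a pair $j=\{i,i'\}$, let $w=y_i\pm y_{i'}$. By (1) and Lemma 1,
$$E[\Delta w]=\pm\frac{\beta_j}\mu(1\mp y_iy_{i'})\,w.$$
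Thus $w_s=(1+\alpha_s)w_{s-1}+\chi_s$, where $\alpha_s=\pm\frac\beta\mu(1+O(r^{-5}))$ is determined before iteration $s$. Given the past, $\chi_s$ has mean zero and second moment $4\mu^{-2}(1+O(r^{-6}))$, and $|\chi_s|=O(1/\mu)$. Define
$$\Pi_t=\prod_{s\le t}(1+\alpha_s),\qquad Z_t=\frac{w_t}{\Pi_t}=\sum_{s\le t}\frac{\chi_s}{\Pi_s},\qquad V_t=\frac1{\mu^2}\sum_{s=1}^te^{\mp2\theta_s}.$$
Using $\theta_t\le r$ and summing a geometric series, we obtain
$$\Pi_t=e^{\pm\theta_t}(1+O(r^{-4})),\qquad \Pi_t^2V_t=\frac{|e^{\pm2\theta_t}-1|}{2\beta\mu}(1+O(r^{-4})).\tag{10}$$

Lemma 2(2) with $k=1$ gives $|Z_t|=O(r\sqrt{V_t})$ w.o.p., for all pairs and times. By (8) and (10), $|w_t|=O(r\sqrt{u_t})=o(r^{-3})$. As this holds for both signs, the frequencies in the pairs are $o(r^{-3})$ up to and including time $\sigma$.

Next we average $Z_t^2$ over the $m$ pairs, stopping also if the bound on some $Z_s$ fails. In iteration $s\le t$, the square $Z^2$ of one pair changes by
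$$2Z_{s-1}\frac{\chi_s}{\Pi_s}+\frac{\chi_s^2}{\Pi_s^2}.$$
This term has conditional mean $4\mu^{-2}e^{\mp2\theta_s}(1+O(r^{-4}))$. Its absolute value is $O(r\sqrt{V_t}\,e^{\mp\theta_s}/\mu)$. By Lemma 2(2) with $k=m$, the average of $Z_t^2$ is w.o.p.
$$4V_t(1+O(r^{-4}))+O(r^2V_t/\sqrt m)=4V_t(1+O(r^{-4})).$$
We multiply by $\Pi_t^2$, use (10), and take the mean of the results for the two signs. This gives
$$\frac1m\sum_{\text{pairs}}(y_i^2+y_{i'}^2)=\frac{2\sinh2\theta_t}{\beta\mu}(1+O(r^{-4})).\tag{11}$$

*The other positions.* By Lemma 1 and (9), a group position has drift $\frac{\gamma\beta}\mu(1+O(hr^{-3}))$. An irrelevant position has drift zero. By Lemma 2(2), all these frequencies are w.o.p.
$$O(\gamma\theta_t+r\sqrt t/\mu)=O(r^{-4}+r\sqrt{u_t})=o(r^{-3})$$
up to and including time $\sigma$. Hence w.o.p. $\sigma$ does not lie in the initial phase.

*The statistics.* By (5), (9), and (11), the drift of $Q$ at time $s$ is $2\mu^{-2}\sinh(2\theta_s)(1+O(r^{-4}))$. The sum over $s<t$ is $\bar Q_t(1+O(r^{-4}))+O(r^{-33})$. The drifts of $L$ sum to $\gamma\theta_t(1+O(hr^{-3}))$. Lemma 5, together with $\bar Q_t\le3r^{-26}$ and $\theta_t\le r$, completes the proof. ∎

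**Theorem 9.** *Let $S$ be a non-empty set of integers in $[n^{1/5},e^{r/2}]$. Consider the cGA with any integer population size $\mu\ge1$ on $f_{2,S}$, and let $D=\min_{\nu\in S}|\ln(\mu/\nu)|$. Then w.o.p. the following holds.*

1. *If $D\le1/(3r)$, the runtime is $O(\mu n^{1/10}\log\mu)$. Until an optimum is sampled, all $n$ frequencies satisfy $|y_i|\le r^{-3}$.*
2. *If $D<1/r$, the runtime is $\Omega(\mu n^{1/10}\log\mu)$.*
3. *If $D\ge1/r$, the runtime is larger than $e^r$.*

*Proof.* Call a time $t$ *critical* if $|Q_t-q|\le2r^{-29}$. Again, iteration $t+1$ can sample an optimum only if $t$ is critical. The function $\theta(\cdot)$ is increasing, and for $\nu\ge n^{1/5}/2$ we have
$$\theta(\nu)=\tfrac12\ln(2q\beta\nu)+O(r^{-14})=\Theta(\log\nu).\tag{12}$$
In particular, every optimum $x$ satisfies $2\gamma\le L(x)\le\gamma r=o(1)$.

*Case $\mu\le\mu_0$.* Here $D\ge1/r$. By Lemma 2(3), both $Q_t$ and $L_t$ are $O(r^{-6})$ up to time $\tau$. By Lemma 4(3), every critical time is then at most $\tau+O(nr^{-6})$.

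In these additional iterations, only a fraction of $O(r^{-6})$ of the group positions is marked. By Lemma 4(2), $L_t=O(r^{-6})=o(\gamma)$ at all critical times. So no optimum is sampled.

*Case $\mu>\mu_0$.* We first show that no optimum is sampled after the initial phase. If this phase ends before our time horizon, then at its end $Q_t=(3-o(1))q$ by Lemma 8. By Lemma 5, $Q_t\ge(3-o(1))q$ from then on up to time $\tau$.

If $\mu\le m$, this bound persists after time $\tau$ by Lemma 4(3). If $\mu>m$, then $L_t=1-o(1)$ for all $t\ge\tau$ by Lemma 6. In both cases, no optimum is sampled.

Now let $t$ be a critical time in the initial phase. By Lemma 8, $\bar Q_t=q(1+O(r^{-3}))$. The derivative of $\ln(\cosh2\theta-1)$ with respect to $\theta$ is at least $2$. Hence $\theta_t=\theta(\mu)+O(r^{-3})$. By Lemmas 8 and 2(1), both samples $X$ of iteration $t+1$ satisfy
$$L(X)=\gamma\big(\theta(\mu)+o(1/r)\big).\tag{13}$$

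If $D\ge1/r$, then (12) and monotonicity give $|\theta(\mu)-\theta(\nu)|\ge\frac1{2r}-O(r^{-14})$ for all $\nu\in S$. By (13), the samples are not optimal. This proves (3).

If $D<1/r$, then all these critical times satisfy $t=(1+o(1))\,\theta(\mu)\mu/\beta=\Theta(\mu n^{1/10}\log\mu)$. This proves (2).

If $D\le1/(3r)$, then some $\nu\in S$ has $|\theta(\mu)-\theta(\nu)|\le\frac1{6r}+O(r^{-14})$. Since $\theta(\mu)\mu/\beta=o(e^r)$, the initial phase contains a time $t$ with $\bar Q_t=q+O(r^{-33})$. The samples of iteration $t+1$ have $Q(X)=q+O(r^{-30})$ and satisfy (13), so they are optimal. Together with Lemma 8, this proves (1). ∎

The runtime in part (1) is $o(\mu^2/\ln n)$, and no frequency comes near a margin. By the criteria of [4, 21], these runs are free of strong genetic drift. Nevertheless, for $S=\{\mu\}$, both halving and doubling the population size make the runtime stretched-exponential.

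### 4.3 Lower Bounds for Restart Schemes

Within its first $e^r$ evaluations, a restart scheme uses at most $e^r$ runs, each with fresh randomness. By a union bound, the lower bounds of Theorems 7 and 9 hold w.o.p. for all these runs at once, even if the population sizes are chosen adaptively.

**Theorem 10.** *Let $U\ge1+4/r$ and $b>0$, both possibly depending on $n$. There is an integer $\nu\in[n,2n]$ such that w.o.p. on $f_{2,\{\nu\}}$, the cGA with population size $\nu$ has runtime $O(n^{11/10}\log n)$, whereas the smart-restart cGA has runtime larger than $e^r$. The same holds for every restart scheme that uses only powers of two as population sizes.*

*Proof.* The numbers $\ln(2U^{\ell-1})$ are at least $3/r$ apart. So $[\ln n,\ln2n]$ contains an open interval of length $3/r$ that avoids them. Choose $\nu$ with $\ln\nu$ as close as possible to its midpoint.

In this range, rounding changes logarithms by $O(1/n)$. Hence every population size of the scheme satisfies $|\ln(\mu_\ell/\nu)|\ge1/r$, and Theorem 9 applies. The argument for powers of two is identical. ∎

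The last sentence of the theorem covers the parallel-run cGA. It also covers doubling with any restart criterion, such as those of [1, 7].

Theorem 10 does not contradict [21]. The function $f_{2,\{\nu\}}$ violates (L). It satisfies (L′) only on an interval so short that the scheme steps over it. So the need for a long enough interval in [21, Theorem 3] is real, and no choice of the budget removes it.

Finally, we bound what any other scheme can achieve.

**Theorem 11.**

1. *Let $1\le K\le n^{1/50}$ be an integer and let $T=\frac1{20}n\ln n$. Every restart scheme has an expected runtime of at least $(1-o(1))\frac{K+1}2T$ on one of the functions $f_{1,\{\nu\}}$ with $\nu\le K$. Some scheme has an expected runtime of at most $(1+o(1))\frac{K+1}2T$ on all of them.*
2. *Let $n^{1/5}\le\nu_0\le e^{r/2}/2$. Every restart scheme has an expected runtime of $\Omega(r\cdot\nu n^{1/10}\log\nu)$ on one of the functions $f_{2,\{\nu\}}$ with $\nu\in[\nu_0,2\nu_0]$.*

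*Proof.* In (1), the *candidates* are $1,\dots,K$. A run *fits* a candidate $\nu$ if its population size is $\nu$.

In (2), we take as candidates $K=\Theta(r)$ integers in $[\nu_0,2\nu_0]$ whose logarithms are at least $2/r$ apart. A run fits $\nu$ if $|\ln(\mu/\nu)|<1/r$.

In both cases, a run fits at most one candidate. By Theorems 7 and 9, there is an integer $T'$ such that w.o.p. a fitting run samples no optimum in its first $T'$ evaluations. Here $T'=(1-o(1))T$ in (1), and $T'=\Theta(\nu_0n^{1/10}\log\nu_0)$ in (2). Note that $KT'\le e^r$.

Run the scheme on the guide, which is the same for all candidates. Let $E_\nu$ be the total number of evaluations when a run fitting $\nu$ first completes $T'$ evaluations, and let $E_\nu=\infty$ if this never happens. The $k$-th smallest of the numbers $E_\nu$ is at least $kT'$.

On the function for $\nu$, the scheme behaves as on the guide until it samples an optimum. So w.o.p. its runtime is at least $\min\{E_\nu,e^r\}$, simultaneously for all $\nu$. The average of the expected runtimes over the candidates is therefore at least $(1-o(1))\frac{K+1}2T'$. This proves both lower bounds.

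For the upper bound, try the candidates in random order, each for $(1+o(1))T$ evaluations, and repeat this round until an optimum is found. The right candidate has expected rank $(K+1)/2$, and it succeeds w.o.p. ∎

On an arbitrary function, running the population sizes $1,\dots,K$ in turn, one iteration each, loses at most a factor of $K$ against the fastest of these runs. For $K\le n^{1/50}$, exhaustive search is thus optimal up to a constant factor in the worst case.

## 5 Conclusion

We showed that the efficient population sizes of the cGA can be prescribed exactly up to $n^{1/50}$. From $n^{1/5}$ up to a stretched-exponential bound, they can be prescribed with inverse-polynomial relative precision, and this needs no strong genetic drift. The guarantees for smart restarts and parallel runs therefore cannot be extended to all functions on which some fixed population size is efficient. Without an assumption such as (L), geometric schedules can lose a stretched-exponential factor, and every restart scheme loses a polynomial one.

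Our results do not say that such behavior is common. The functions are artificial, have many optima, and ignore most of their bits. The exponents are also too small for an experimental illustration.

We leave open whether unique optima allow the same behavior, and whether single population sizes can be isolated in every polynomial range. It would also be useful to find structural conditions on a fitness function that imply (L).
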